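\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Product Condition for the Diamond Half-Duplex Relay Channel:
The High-SNR Gain of Data-Dependent Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian diamond channel with two half-duplex relays and a power
constraint in each listen/transmit state. When the schedule is fixed in advance
and $C_{01}C_{02}=C_{13}C_{23}$, the successive relaying rate $R_{SR}$ is known
to be the capacity. We ask what remains of this result when the relays may
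choose their modes from the data, and we answer at high SNR, with the four link
capacities growing in fixed proportions. Under the product condition,
successive relaying stays exactly optimal if and only if all four links are
equal. If $C_{13}\neq C_{23}$, the capacity exceeds $R_{SR}$ by
$(H_b(\lambda)H_b(\theta)+o(1))/\min\{C_{01},C_{02}\}$, where $H_b$ is the
binary entropy, $\lambda$ is the time split of successive relaying, and
$\theta=R_{SR}/\max\{C_{01},C_{02}\}$. We also find the capacity up to $o(1)$
when $C_{01}C_{02}>C_{13}C_{23}$ and $C_{13}\neq C_{23}$. There the gain over
fixed schedules tends to a positive constant.
\end{abstract}

\section{Introduction}

A \emph{half-duplex} relay must decide in every time slot whether to listen or
to transmit. The \emph{diamond channel} is a basic network in which two relays
have to coordinate these decisions. It has a source (node 0), two parallel
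relays (nodes 1 and 2) and a destination (node 3), and $C_{ij}$ denotes the
capacity of the link from node $i$ to node $j$. In \emph{successive relaying},
one relay listens while the other transmits, and then they exchange roles. Xue
and Sandhu \cite{XS} showed that this scheme is optimal when $C_{01}=C_{23}$
and $C_{02}=C_{13}$. Bagheri, Motahari and Khandani \cite{BMK08} extended their
result to the \emph{product condition}
\begin{equation}\label{eq:prod}
C_{01}C_{02}=C_{13}C_{23},
\end{equation}
and in \cite{BMK14} they approximated the capacity for all gains within 0.71
bit per real dimension.

These results assume a schedule fixed in advance. Kramer \cite{Kramer} observed
that a schedule which depends on the data can itself carry information. With
such schedules, the capacity is known for one relay without a direct link
\cite{CTKS,ZJNS} and for noiseless cascades \cite{LHK}. For Gaussian networks
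with several relays, Rost and Fettweis \cite{RF} gave achievable rates, and
Cardone \emph{et al.} \cite{CTKS} approximated the capacity within a constant
gap. The schedule of two relays carries at most two bits per slot, so
constant-gap results do not determine its value. We know of no sharper result
for the diamond channel.

In this paper, we ask whether the optimality of successive relaying under
(\ref{eq:prod}) survives data-dependent scheduling. We keep a power constraint
in each state, as in the upper bound of \cite{BMK08}, and let the link
capacities grow in proportion to a parameter $L$, which plays the role of
$\log\mathrm{SNR}$. Under (\ref{eq:prod}), the gain is of order $1/L$ when
$C_{01}\neq C_{02}$ and $C_{13}\neq C_{23}$, and it is $o(1/L)$ otherwise.
Theorem \ref{th:main} gives the exact coefficient. In the first case the
cut-set bound overestimates the gain by an unbounded factor. Theorem
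\ref{th:exact} shows that, for large $L$, the gain is zero if and only if all
four links are equal. Theorem \ref{th:off} gives the capacity up to $o(1)$ when
$C_{01}C_{02}>C_{13}C_{23}$ and $C_{13}\neq C_{23}$, and there the gain does
not vanish.

The small gain under (\ref{eq:prod}) has a simple explanation. A schedule that
both relays know can carry a constant rate to the destination, but it must
first be delivered to both relays. The product condition makes this benefit and
this cost cancel. A net gain comes only from slots in which a relay does not
know the mode of the other one. Our converse limits the number of such slots by
the entropy of the common schedule.

Charging for the dependence between the relays is an idea from the work on
diamond networks with a noiseless first hop \cite{TK,KLC,SK}. The use of
conditionally independent copies in entropy inequalities goes back to Zhang and
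Yeung \cite{ZY}.

\subsection{Notations}
Vectors are set in boldface, and $\bQ_{\cB}$ is the restriction of $\bQ$ to the
index set $\cB$. Logarithms are natural. $H_b$ is the binary entropy function,
$h$ is differential entropy, and $\bar\lambda=1-\lambda$. We write
\[
a_i=C_{0i},\qquad b_i=C_{i3},\qquad a=\min\{a_1,a_2\},\qquad b=\min\{b_1,b_2\}.
\]
Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $L\to\infty$ and
are uniform over codes and block lengths.

\section{Transmission Model with Data-Dependent Scheduling}

The source maps a uniform message $W$ to $X_0[1],\dots,X_0[n]$. In slot $k$,
relay $i$ chooses a mode $S_i[k]\in\{\mathrm{Rx},\mathrm{Tx}\}$ and a symbol
$X_i[k]$ as functions of its past observations. In mode Rx it has $X_i[k]=0$,
and in mode Tx it has $Y_i[k]=0$. After normalization, the received signals are
\begin{align*}
Y_i[k]&=\sqrt{s_i}\,X_0[k]+N_i[k]\quad\text{if }S_i[k]=\mathrm{Rx},\quad i=1,2,\\
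Y_3[k]&=X_1[k]+X_2[k]+N_3[k],
\end{align*}
where the noises are independent $\mathcal{CN}(0,1)$ variables. The destination
decodes $W$ from $\bY_3$ alone.

The pair of modes is called the \emph{state}. We number the states as in
\cite{BMK08}:
\[
1=(\mathrm{Rx},\mathrm{Rx}),\quad 2=(\mathrm{Tx},\mathrm{Rx}),\quad
3=(\mathrm{Rx},\mathrm{Tx}),\quad 4=(\mathrm{Tx},\mathrm{Tx}).
\]
Let $t_j$ be the expected fraction of slots in state $j$. With $P_0=1$, the
power constraints are
\begin{equation}\label{eq:power}
\sum_{k=1}^n\E\big[(|X_i[k]|^2-P_i)\,
\mathbf 1\{\text{slot $k$ is in state $j$}\}\big]\le0
\end{equation}
for $i=0,1,2$ and $j=1,\dots,4$. Thus $a_i=\log(1+s_i)$ and $b_i=\log(1+P_i)$.
We denote the capacity by $C$, and the capacity with a schedule fixed in
advance by $C_{\rm fix}$. The high-SNR regime is
\begin{equation}\label{eq:scale}
a_i=\alpha_iL,\qquad b_i=\beta_iL,\qquad L\to\infty,
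\end{equation}
with fixed $\alpha_i,\beta_i>0$. The time-weighted link capacities are
\[
A_1=(t_1+t_3)a_1,\quad A_2=(t_1+t_2)a_2,\quad
B_1=(t_2+t_4)b_1,\quad B_2=(t_3+t_4)b_2 .
\]

Until Section \ref{sec:off} we assume (\ref{eq:prod}). Successive relaying then
uses state 3 for a fraction $\lambda$ of the time and state 2 for the rest, and
it achieves $R_{SR}=C_{\rm fix}$ \cite{BMK08}, where
\[
\lambda=\frac{b_1}{a_1+b_1}=\frac{a_2}{a_2+b_2},\qquad
R_{SR}=\lambda a_1+\bar\lambda a_2=\bar\lambda b_1+\lambda b_2 .
\]
Put $\theta=R_{SR}/\max\{a_1,a_2\}\in(0,1]$. Neither $\lambda$ nor $\theta$
depends on $L$. Since $\lambda a_1=\bar\lambda b_1$ and
$\bar\lambda a_2=\lambda b_2$, every schedule satisfies
\begin{equation}\label{eq:flat}
\lambda(A_1+B_2)+\bar\lambda(A_2+B_1)=R_{SR}.
\end{equation}
This identity is the core of the proof in \cite{BMK08}. We also use
\begin{equation}\label{eq:theta}
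\frac1{a_1+b_1}+\frac1{a_2+b_2}
=\frac{\bar\lambda}{a_1}+\frac{\lambda}{a_2}=\frac\theta a .
\end{equation}

In the next two sections, we derive an upper bound and a matching achievable
rate. We then decide when successive relaying is exactly optimal.

\section{Upper Bound}\label{sec:upper}

In all converse arguments, entropies, mutual informations and divergences of
block quantities are divided by $n$. Thus $R=H(W)$. Let
$\bT_i=(\bS_i,\bY_i)$ be all that relay $i$ knows, and let
$\bS=(\bS_1,\bS_2)$. Define
\[
u_1=H(\bS_1|\bT_2),\qquad u_2=H(\bS_2|\bT_1),\qquad
\delta=H(W|\bY_3),\qquad \epsilon=\frac{\log L}{L}.
\]
By Fano's inequality we may take $\delta\le L^{-2}$. Data processing gives
$H(W|\bT_1,\bT_2)\le\delta$. The observations $\bT_1$ and $\bT_2$ are
independent given $W$. They remain independent given $(W,\bS)$, because $\bS_i$
is a function of $\bT_i$. We use several times that a random set of slots with
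expected size $nt$ has normalized entropy at most $H_b(t)$.

Let $\tilde\bY_i$ be $\bY_i$ with its Tx slots filled by fresh independent
$\mathcal{CN}(0,1+s_i)$ variables. Let $\gamma_i$ be the law of $n$ such
variables, and put $D_i=D(P_{\tilde\bY_i}\|\gamma_i)\ge0$.

\begin{lem}\label{lem:basic}
For all gains and every code,
\begin{align}
I(W;\bT_i)&\le A_i-D_i,\qquad i=1,2,\label{eq:first}\\
I(W;\bY_3|\bT_1,\bS)&\le B_2,\qquad I(W;\bY_3|\bT_2,\bS)\le B_1,\label{eq:second}\\
I(W;\bY_3|\bS)&\le B_1+B_2-t_4(b-\log4).\label{eq:mac}
\end{align}
\end{lem}
\begin{IEEEproof}
The mode $S_i[k]$ is a function of the earlier entries of $\tilde\bY_i$. Hence
$I(W;\tilde\bY_i)=I(W;\bT_i)$, and the chain rule gives
$h(\tilde\bY_i|W)=\log(\pi e(1+s_i))-A_i$. By (\ref{eq:power}), the average
power of $\tilde\bY_i$ is at most $1+s_i$, so
$h(\tilde\bY_i)+D_i\le\log(\pi e(1+s_i))$. This proves (\ref{eq:first}).

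The other bounds follow from the maximum entropy property of the Gaussian law,
applied in each state. For (\ref{eq:second}), first subtract the signal of the
relay whose observation is given. For (\ref{eq:mac}), state 4 contributes at
most $\log(1+(\sqrt{P_1}+\sqrt{P_2})^2)\le b_1+b_2-b+\log 4$ per slot.
\end{IEEEproof}

The next lemma describes the codes that do at least as well as successive
relaying. In such a code, the schedule accounts for almost all of the
dependence between the relays.

\begin{lem}\label{lem:structure}
Suppose that $R\ge R_{SR}$, and let $J=I(W;\bS)$. Then
\begin{equation}\label{eq:gain}
R\le R_{SR}+\lambda u_2+\bar\lambda u_1+\delta .
\end{equation}
The quantities $D_1$, $D_2$, $H(\bS_1|\bS_2)$, $H(\bS_2|\bS_1)$,
$I(\bT_1;\bT_2|\bS)$ and $Lt_4$ are all $O(\epsilon)$. Moreover,
\begin{equation}\label{eq:J}
at_1=\theta J+O(\epsilon),\qquad H(\bS_i)\le J+O(\epsilon),\qquad
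J\le H_b(\lambda)+O(\epsilon).
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $e_1=A_1+B_2+u_2-R$ and $e_2=A_2+B_1+u_1-R$. We have
$H(W|\bT_1,\bS)=R-I(W;\bT_1)-I(W;\bS_2|\bT_1)$, so (\ref{eq:first}) and
(\ref{eq:second}) give
\begin{equation}\label{eq:sandwich}
B_2-e_1+D_1\le H(W|\bT_1,\bS)\le B_2+\delta .
\end{equation}
The same holds with the relays exchanged. Hence $e_i\ge D_i-\delta\ge-\delta$.
By (\ref{eq:flat}),
\[
\lambda e_1+\bar\lambda e_2=R_{SR}-R+\lambda u_2+\bar\lambda u_1 .
\]
This proves (\ref{eq:gain}). It also shows that $|e_i|$ and $D_i$ are $O(v)$,
where $v=u_1+u_2+\delta$.

By conditional independence and (\ref{eq:sandwich}),
\begin{align*}
I(\bT_1;\bT_2|\bS)&=I(W;\bT_1|\bS)-I(W;\bT_1|\bT_2,\bS)\\
&=H(W|\bS)-H(W|\bT_1,\bS)-H(W|\bT_2,\bS)+H(W|\bT_1,\bT_2)\\
&=H(W|\bS)-B_1-B_2+O(v).
\end{align*}
By (\ref{eq:mac}), $H(W|\bS)\le B_1+B_2-t_4(b-\log4)+\delta$. Therefore
\[
I(\bT_1;\bT_2|\bS)=O(v),\qquad Lt_4=O(v),\qquad H(W|\bS)=B_1+B_2+O(v).
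\]
Now $J=R-H(W|\bS)$, and $R$ is within $O(v)$ of both $A_1+B_2$ and $A_2+B_1$.
So $A_i-B_i=J+O(v)$ for $i=1,2$, that is,
\begin{equation}\label{eq:times}
t_2+t_4=\bar\lambda-\frac{J+O(v)}{a_1+b_1},\qquad
t_3+t_4=\lambda-\frac{J+O(v)}{a_2+b_2}.
\end{equation}
Adding these equations and using (\ref{eq:theta}), we get
$at_1=\theta J+O(v)$.

It remains to bound $v$. Trivially $v=O(1)$ and $J\le\log4$, so
$t_1+t_4=O(1/L)$. Each of $\bS_1,\bS_2$ is determined by the other one and the
set of slots in states 1 and 4. Thus $H(\bS_1|\bS_2)$ and $H(\bS_2|\bS_1)$ are
at most $H_b(t_1+t_4)=O(\epsilon)$. They bound $u_1$ and $u_2$, so
$v=O(\epsilon)$.

Finally, $H(\bS_1|W)=H(\bS_1|W,\bT_2)\le u_1$, so $H(\bS_1)\le J+u_1$, and
likewise for $\bS_2$. Also $J\le H(\bS)\le H_b(t_2+t_4)+O(\epsilon)$, which is
$H_b(\lambda)+O(\epsilon)$ by (\ref{eq:times}).
\end{IEEEproof}

So far the gain is $O(\log L/L)$. To remove the logarithm, we resample the
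schedule of one relay many times, given the observation of the other. The
resampled slots in state 1 turn out to cover only a small set.

\begin{lem}\label{lem:copy}
If $R\ge R_{SR}$, then $au_i\le H_b(\lambda)H_b(\theta)+o(1)$ for $i=1,2$.
\end{lem}
\begin{IEEEproof}
We treat $u_2$. The argument does not depend on which relay is stronger. Let
$\cB$ be the set of slots in state 1, and let $s=\min\{s_1,s_2\}$. Let $Q[k]$
and $Q'[k]$ be the points of $\mathbb Z+\mathrm i\mathbb Z$ nearest to
$\sqrt{s/s_1}\,\tilde Y_1[k]$ and $\sqrt{s/s_2}\,\tilde Y_2[k]$, respectively.

\emph{Step 1: the schedule nearly determines $\bQ_\cB$.}
For $k\in\cB$ we have $|Q[k]-Q'[k]|\le|N_1[k]|+|N_2[k]|+\sqrt2$. The noises in
slot $k$ are independent of the state of that slot. Given $k\in\cB$, the
difference is therefore a lattice variable with bounded second moment, and so
it has bounded entropy. Hence $H(\bQ_\cB|\bT_2,\bS)=O(t_1)=O(1/L)$. Since
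$\bQ_\cB$ is a function of $(\bT_1,\bS)$, Lemma \ref{lem:structure} gives
\begin{equation}\label{eq:onecopy}
H(\cB,\bQ_\cB|\bS_1)\le H(\bS_2|\bS_1)+I(\bT_1;\bT_2|\bS)
+H(\bQ_\cB|\bT_2,\bS)=O(\epsilon).
\end{equation}

\emph{Step 2: many copies of $\cB$ have a small union.}
Let $m=\lceil\sqrt L\,\rceil$. Given $\bT_1$, draw $\cB_1,\dots,\cB_m$ from the
conditional law of $\cB$, independently of each other and of everything else.
Put
\[
\cG=\cB_1\cup\dots\cup\cB_m,\qquad g=\E|\cG|/n,\qquad M=(\cG,\bQ_\cG).
\]
Each copy satisfies (\ref{eq:onecopy}). Thus
$H(M)\le H(\bS_1)+O(m\epsilon)\le J+o(1)$.

Under $\gamma_1$, the $Q[k]$ are independent, and each of their values has
probability at most $1/(\pi s)\le e^{-a}$ for large $L$. So a value of $M$
confines $\tilde\bY_1$ to a set of $\gamma_1$-measure at most $e^{-a|\cG|}$. It
follows that
\[
H(M)\ge I(M;\tilde\bY_1)=\E\,D(P_{\tilde\bY_1|M}\|\gamma_1)-D_1\ge ag-O(\epsilon).
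\]
Comparing the two bounds on $H(M)$, we obtain
\begin{equation}\label{eq:g}
ag\le J+o(1).
\end{equation}

\emph{Step 3: the union nearly contains $\cB$.}
Let $p_k=\Pr\{k\in\cB|\bT_1\}$ and $t'=\E|\cB\cap\cG|/n$. Since
$mp(1-p)^m\le1-(1-p)^m$ for $0\le p\le1$,
\[
t_1-t'=\frac1n\sum_k\E\big[p_k(1-p_k)^m\big]\le\frac gm=O(L^{-3/2}).
\]
By (\ref{eq:J}), $at'=\theta J+o(1)$.

\emph{Step 4: the entropy of $\bS_2$.}
The pattern $\bS_2$ is determined by $\bS_1$, $\cB$ and the set of slots in
state 4. Also $H(\cB|\bT_1)=H(\cB|\bT_1,\cG)\le H(\cB|\cG)$. Let
$\Phi(x,y)=xH_b(y/x)$ for $0\le y\le x$, with $\Phi(0,0)=0$. We bound
$H(\cB|\cG)$ slot by slot, conditioning only on whether the slot is in $\cG$.
Concavity then gives
\[
u_2\le\Phi(g,t')+H_b(t_1-t')+H_b(t_4)=\Phi(g,t')+o(1/L).
\]
The function $\Phi$ is homogeneous of degree one, nondecreasing in $x$, and
uniformly continuous on bounded sets. By (\ref{eq:g}),
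\[
au_2\le\Phi\big(J+o(1),\,\theta J+o(1)\big)+o(1)=JH_b(\theta)+o(1).
\]
The last bound in (\ref{eq:J}) completes the proof.
\end{IEEEproof}

\section{Achievable Rate under Data-Dependent Scheduling}

All our schemes run over many blocks, and what a relay receives in one block
determines its modes and symbols in the next. When the relays decode, the
source therefore knows the current schedule. We use i.i.d.\ codebooks and the
standard random coding theorems \cite{EK}. Rates and powers are understood to
be reduced by an arbitrarily small amount. We also reserve an arbitrarily small
fraction of slots for each state, in which all nodes send zero. This leaves
room in (\ref{eq:power}) for the energy spent after a decoding error.

\begin{lem}\label{lem:ach}
If $\beta_1\neq\beta_2$, then
$C\ge R_{SR}+\big(H_b(\lambda)H_b(\theta)-o(1)\big)/a$.
\end{lem}
\begin{IEEEproof}
If $a_1=a_2$, then $\theta=1$ and successive relaying suffices. So let
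$a_1>a_2=a$, relabeling the relays if necessary. Fix constants
$0<\Lambda<H_b(\lambda)$ and $\theta<\vartheta<1$, and set
\begin{equation}\label{eq:t}
t_1=\frac{\theta\Lambda}{a},\qquad t_2=\frac{a_1-\Lambda}{a_1+b_1},\qquad
t_3=\frac{a_2-\Lambda}{a_2+b_2},\qquad t_4=0 .
\end{equation}
These numbers sum to one by (\ref{eq:theta}), and they satisfy
\begin{equation}\label{eq:bal}
A_i=B_i+\Lambda,\qquad B_1+B_2=R_{SR}-\Lambda .
\end{equation}

\emph{Schedule.}
Let $g=t_1/\vartheta$. A fixed fraction $(2-\vartheta)g$ of the slots is called
\emph{special}. There, states $1,2,3$ are drawn in the proportions
$\vartheta:(1-\vartheta):(1-\vartheta)$. The special slots in which a given
relay listens thus form a fraction $g$ of the block. The other slots are
\emph{ordinary}. There, states 2 and 3 are drawn in the proportions that give
the totals (\ref{eq:t}). These proportions tend to $\bar\lambda:\lambda$.

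Per slot of the block, the special pattern of either relay has entropy
$\rho=(2-\vartheta)gH_b(1/(2-\vartheta))=O(1/L)$. The two special patterns have
joint entropy $\rho+gH_b(\vartheta)$.

\emph{Messages.}
Each block carries four messages $K,\Sigma,W_1,W_2$, with rates
\[
R_K=\Lambda-\rho-g/L,\qquad R_\Sigma=\rho+gH_b(\vartheta)-g/L,\qquad
R_{W_i}=B_i .
\]
The messages $K$ and $\Sigma$ select the ordinary and the special state
sequence of the next block from two random codebooks. Relay $i$ must learn $K$
and a private message $M_i$. The latter consists of $W_i$ and the index of the
relay's own special pattern among the typical ones. Its rate is
$R_{M_i}=B_i+\rho$, so
\begin{equation}\label{eq:load}
R_K+R_{M_i}=A_i-g/L .
\end{equation}

\emph{Second hop.}
Relay $i$ sends a Gaussian codeword for $W_i$ in its Tx slots. In states
$1,2,3$, the output $Y_3$ is Gaussian with variances $1,e^{b_1},e^{b_2}$. As
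$\beta_1\ne\beta_2$, a threshold test on $|Y_3|$ finds the state with an error
probability that is exponentially small in $L$. The mutual information between
the state and $Y_3$ is therefore exponentially close to the entropy of the
state. So the destination decodes $\Sigma$ from the special slots. It decodes
$K$ from the ordinary slots, since $\Lambda<H_b(\lambda)$. It then knows the
schedule and decodes $W_1$ and $W_2$.

\emph{First hop.}
In the ordinary slots where relay $i$ listens, the source sends a unit-power
Gaussian codeword indexed by $(K,M_i)$. In the special slots it sends
$\mathbf U(K)+\mathbf V(K,M_1)$, where the two Gaussian codebooks have powers
$1-q$ and $q=1/(Ls_2)$. Relay 2 treats $\mathbf V$ as noise. Each relay decodes
$(K,M_i)$ jointly from all of its Rx slots. Considering separately a wrong $K$
and a wrong $M_i$ with the correct $K$, we get the sufficient conditions
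\begin{align*}
R_K+R_{M_1}&<A_1, & R_{M_1}&<A_1-g\log\frac{1+s_1}{1+qs_1},\\
R_K+R_{M_2}&<A_2-g\log(1+1/L), & R_{M_2}&<A_2-ga .
\end{align*}
The error probability averaged over these codebooks is the same for all
messages, so the dependence between $M_1$ and $M_2$ is harmless. The conditions
on the left follow from (\ref{eq:load}). For those on the right, note that
$\log\frac{1+s_1}{1+qs_1}\le\log\frac1q\le a+\log L$. It thus suffices that
$R_K\ge g(a+\log L)$. This holds for large $L$, because the two sides tend to
$\Lambda$ and $\theta\Lambda/\vartheta<\Lambda$.

By (\ref{eq:bal}), the total rate is
\[
R_K+R_\Sigma+B_1+B_2
=R_{SR}+\frac{\theta\Lambda}{\vartheta a}\Big(H_b(\vartheta)-\frac2L\Big).
\]
We may take $\Lambda$ arbitrarily close to $H_b(\lambda)$ and $\vartheta$
arbitrarily close to $\theta$.
\end{IEEEproof}

\begin{thm}\label{th:main}
Assume the product condition (\ref{eq:prod}), the power constraints
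(\ref{eq:power}) and the scaling (\ref{eq:scale}). If $C_{13}\neq C_{23}$, then
\[
C=R_{SR}+\frac{H_b(\lambda)\,H_b(\theta)+o(1)}{\min\{C_{01},C_{02}\}} .
\]
If $C_{13}=C_{23}$, then $C=R_{SR}+O(\log L/L^2)$.
\end{thm}
\begin{IEEEproof}
The first claim follows from (\ref{eq:gain}) and Lemmas \ref{lem:copy} and
\ref{lem:ach}. If $P_1=P_2=P$, then $R_{SR}=b$, and the average signal power at
the destination is at most $(t_2+t_3+4t_4)P$. Hence
\begin{equation}\label{eq:equalb}
R\le\log\big(1+(1-t_1+3t_4)P\big)+\delta\le b+3t_4+\delta .
\end{equation}
By Lemma \ref{lem:structure}, $t_4=O(\log L/L^2)$ whenever $R\ge R_{SR}$.
\end{IEEEproof}

For example, the channel with $C_{01}=C_{23}=2L$ and $C_{02}=C_{13}=L$
satisfies the condition of \cite{XS}. It has $C_{\rm fix}=4L/3$ and
$C=4L/3+(H_b(1/3)^2+o(1))/L$. In general, the $1/L$ term is absent exactly when
$C_{01}=C_{02}$ or $C_{13}=C_{23}$. These are the other two equalities that
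appear in \cite[Lemma 1]{BMK08}.

Let $\bar C$ be the cut-set bound for data-dependent schedules \cite{Kramer},
in which the input of relay $i$ is the pair $(X_i,S_i)$.

\begin{cor}
In the setting of Theorem \ref{th:main}, if $C_{01}\ne C_{02}$ and
$C_{13}\neq C_{23}$, then $(\bar C-R_{SR})/(C-R_{SR})$ is at least a positive
constant times $\log L$ for large $L$.
\end{cor}
\begin{IEEEproof}
Let $a_1>a_2$. Take the state distribution (\ref{eq:t}) with
$\Lambda=H_b(\lambda)/2$, and independent Gaussian symbols. By (\ref{eq:bal}),
the cut at the source is at least $A_1+A_2-t_1a=R_{SR}+(1-\theta)\Lambda$, and
the cut at the destination is $R_{SR}-\Lambda+H_b(\lambda)+o(1)$. Up to
exponentially small terms, the other two cuts are $R_{SR}+H(S_2|S_1)$ and
$R_{SR}+H(S_1|S_2)$. Both conditional entropies are $(1+o(1))t_1\log L$, and
$t_1$ is of order $1/L$.
\end{IEEEproof}

\section{Exact Optimality of Successive Relaying}

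Theorem \ref{th:main} does not say whether the gain is zero when its $1/L$ term
is absent. We now settle this.

\begin{thm}\label{th:exact}
Assume (\ref{eq:prod}) and (\ref{eq:power}). If the four link capacities are
equal and at least $3\log2$, then $C=R_{SR}$. Under (\ref{eq:scale}), if they
are not all equal, then $C>R_{SR}$ for all large $L$.
\end{thm}
\begin{IEEEproof}
Let all links have capacity $a\ge3\log2$, so that $R_{SR}=a$. The state of a
slot is a function of the relays' past observations. The chain rule therefore
gives
\[
R-\delta\le I(W;\bT_1,\bT_2)\le t_1\log(1+2s_1)+(t_2+t_3)a
\le a+(t_1-3t_4)\log2 .
\]
If $t_1\le3t_4$, this gives $R\le a+\delta$. If $t_1>3t_4$, the first
inequality in (\ref{eq:equalb}) gives the same. Letting $\delta\to0$ proves the
first claim.

For the second claim, Theorem \ref{th:main} leaves the cases in which exactly
one hop has equal links. We use rare transmissions, as in signaling at the
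capacity per unit cost \cite{Verdu}. Take a phase of length $\tau$ in state 2
and a phase of length $\ell$ in state 3. In the latter, let relay 1 also use a
random codebook whose letters are Rx with probability $1-\xi/\ell$, and Tx with
a $\mathcal{CN}(0,P_1)$ symbol otherwise. Relay 1 treats the slots that it
misses as erasures, so it receives at rate $(\ell-\xi)a_1$.

We fix a large $L$ and let $\xi\to0$, with $\ell\to\lambda$. For independent
$Z\sim\mathcal{CN}(0,\sigma^2)$,
\[
\ell\,I(X_1;X_1+Z)=\xi P_1/\sigma^2-\ell\,D(P_{X_1+Z}\|P_Z)
=\xi P_1/\sigma^2-o(\xi).
\]
Here we used that $D((1-p)\mu+p\nu\|\mu)=o(p)$ when $D(\nu\|\mu)<\infty$.
Taking $\sigma^2=1$ and $\sigma^2=1+P_2$ in the multiple access coding theorem,
we see that the relays can deliver any rates with
\begin{equation}\label{eq:burst}
\begin{gathered}
R_1<\tau b_1+\xi P_1-o(\xi),\qquad R_2<\ell b_2,\\
R_1+R_2<\tau b_1+\ell b_2+\frac{\xi P_1}{1+P_2}-o(\xi).
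\end{gathered}
\end{equation}

\emph{Case $b_1=b_2$, $a_1>a_2$.}
Let $c=(a_1+\frac12)/(a_1-a_2)$, $\ell=\lambda+c\xi$ and
$\tau=\bar\lambda-c\xi$. The relays decode at rates $R_1=(\ell-\xi)a_1$ and
$R_2=\tau a_2$. Then $R_1\le\tau b_1+O(L)\xi$, $R_2<\ell b_2$ and
$R_1+R_2=R_{SR}+\xi/2$. Since $P_1=P_2$ is exponential in $L$, these rates
satisfy (\ref{eq:burst}).

\emph{Case $a_1=a_2$, $b_1>b_2$.}
Let $y=8a\xi$, $\ell=\lambda+y$ and $\tau=\bar\lambda-2y$. In the remaining
fraction $y$, the source sends a separate Gaussian codeword and both relays
listen. Each relay quantizes its observation with a Gaussian test channel of
noise variance $1/2$. This takes $\log(3+2s_1)\le2a$ per slot. From the two
descriptions, the destination decodes at rate $\log(1+4s_1/3)\ge a+1/4$ per
slot, for large $L$. The relays have to deliver at most
\[
R_1=(\ell-\xi+2y)a\le\tau b_1+O(L^2)\xi,\qquad
R_2=(\tau+2y)a=\lambda b_2<\ell b_2 .
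\]
These rates satisfy (\ref{eq:burst}), because $P_1/(1+P_2)$ is exponential in
$L$. The total rate is $(1-y-\xi)a+y(a+1/4)=R_{SR}+a\xi$.

The two remaining cases follow by exchanging the relays.
\end{IEEEproof}

\section{High-SNR Capacity with a Stronger First Hop}\label{sec:off}

We now drop (\ref{eq:prod}) and assume that $a_1a_2>b_1b_2$ and $b_1\ne b_2$.
Label the relays so that $b_1>b_2$. Define weights for cuts 1, 3 and 4 of
\cite{BMK08} by
\[
w_4=\frac{a_1}{a_1+b_1-b_2},\qquad w_1=\frac{(1-w_4)b_2}{a_2+b_2},\qquad
w_3=\frac{(1-w_4)a_2}{a_2+b_2}.
\]
They are positive and sum to one. Let $R_0=w_1a_2+w_4b_1$ and
$B_1'=B_1-t_4b_2$. Evaluating both sides in each state shows that
\begin{equation}\label{eq:flat2}
w_1(A_1+A_2)+w_3(A_1+B_2)+w_4(B_1'+B_2)=R_0-w_4b_2t_1 .
\end{equation}
The equations $t_1=0$, $A_1=B_1'$ and $A_2=B_2$ have the unique solution
$\bt^*$ with
\[
t_2^*=\frac{b_2}{a_2+b_2},\qquad
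t_4^*=\frac{a_1a_2-b_1b_2}{(a_2+b_2)(a_1+b_1-b_2)},\qquad
t_3^*=1-t_2^*-t_4^* .
\]
These three numbers are positive and do not depend on $L$. A fixed schedule on
these three states is used in \cite{BMK14}. For a distribution $\mathbf p$ of a
single state $(S_1,S_2)$, put
\[
f(\mathbf p)=w_4H(S_1)+w_3H(S_2|S_1)-w_1I(S_1;S_2).
\]
Let $\hat f$ be the upper concave envelope of $f$ on the probability simplex.
It is continuous, because $f$ is continuous and the simplex is a polytope.

\begin{thm}\label{th:off}
Assume (\ref{eq:power}) and (\ref{eq:scale}), with $C_{01}C_{02}>C_{13}C_{23}$
and $C_{13}>C_{23}$. Then
\[
C=R_0+\hat f(\bt^*)+o(1),\qquad C_{\rm fix}=R_0+o(1),\qquad \hat f(\bt^*)>0 .
\]
If $w_4\ge w_1$, then $\hat f=f$.
\end{thm}
\begin{IEEEproof}
\emph{Upper bound.} Every code satisfies
\begin{align*}
R-\delta&\le A_1+A_2-I(\bS_1;\bS_2),\\
R-\delta&\le A_1+B_2+H(\bS_2|\bS_1),\\
R-\delta&\le B_1'+B_2+H(\bS_1)+H_b(t_1)+o(1).
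\end{align*}
The first line follows from (\ref{eq:first}) and the identity
$I(W;\bT_1,\bT_2)=I(W;\bT_1)+I(W;\bT_2)-I(\bT_1;\bT_2)$. The second follows
from (\ref{eq:sandwich}), which holds for all gains. For the third, give the
destination the state sequence with states 2 and 4 merged. Its entropy is at
most $H(\bS_1)+H_b(t_1)$. The merged state contributes at most
$\log(1+(\sqrt{P_1}+\sqrt{P_2})^2)=b_1+o(1)$ per slot, and
$(t_2+t_4)b_1+t_3b_2=B_1'+B_2$.

We may assume that $R\ge R_0-1$. Each of the three sums in (\ref{eq:flat2}) is
then at least $R_0-O(1)$. Hence $t_1=O(1/L)$, and each sum equals $R_0+O(1)$.
This gives $A_1-B_1'=O(1)$ and $A_2-B_2=O(1)$, so $\bt=\bt^*+O(1/L)$. The
weighted sum of the three bounds is now $R\le R_0+F+o(1)$, where
\[
F=w_4H(\bS_1)+w_3H(\bS_2|\bS_1)-w_1I(\bS_1;\bS_2).
\]
For a fixed schedule, $F=0$. In general we claim that $F\le\hat f(\bt)$. If
$w_4\ge w_1$, write
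\[
f=(w_4-w_1)H(S_1)+w_1H(S_1|S_2)+w_3H(S_2|S_1).
\]
Each term is subadditive over slots and concave, so
$F\le f(\bt)=\hat f(\bt)$. If $w_4<w_1$, write
\[
f=(w_1+w_3)H(S_1,S_2)-(w_1+w_3-w_4)H(S_1)-w_1H(S_2).
\]
Expand the three block entropies by the chain rule, and condition the two
negative terms on the past of both patterns. This bounds $F$ by the average of
$f$ over the conditional laws of a state given the earlier states. These laws
average to $\bt$, which proves the claim. The upper bounds follow from the
continuity of $\hat f$.

\emph{Achievable rate.}
Choose a finite mixture $\bt^*=\sum_r\omega_r\mathbf p_r$ with
$\sum_r\omega_rf(\mathbf p_r)=\hat f(\bt^*)$. No $\mathbf p_r$ uses state 1.
Let $\eta=L^{-1/2}$. On a segment of length $(1-\eta)\omega_r$, states are
drawn from $\mathbf p_r$. The remaining fraction $\eta$ of the block has a
fixed schedule. Let $H_1$, $H_2$ and $H_{12}$ be the resulting entropies per
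slot of the two patterns and of the pair. We choose the fixed part so that
\begin{equation}\label{eq:bal2}
t_1=0,\qquad A_1=H_1+R_1,\qquad A_2=H_2+R_2,
\end{equation}
where $R_1=B_1'-(H_{12}-H_1)$ and $R_2=B_2$. This is possible for large $L$,
since the solution is $\bt^*+O(1/L)$ and $t_2^*,t_3^*,t_4^*>0$.

Draw a codebook of patterns $\bS_1$ of rate $H_1-o(1)$. For each of them, draw
a conditional codebook of patterns $\bS_2$ of rate $H_{12}-H_1-o(1)$. Two
messages select a pair of patterns. The source sends to relay $i$ the index of
its pattern among the typical ones, together with a message of rate $R_i$. At
most one relay listens in each slot, so (\ref{eq:bal2}) allows this. Each relay
forwards its message with a Gaussian codebook.

The destination decodes $\bS_1,\mathbf X_1,\bS_2,\mathbf X_2$ in this order.
Threshold tests on $|Y_3|$ and $|Y_3-X_1|$ find $S_1$ and $S_2$ with error
probability $o(1)$, which justifies the two pattern rates. The rate $R_1$ is
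decodable because, on average over the segments,
\[
I(X_1;Y_3|S_1)\ge I(X_1;Y_3|S_1,S_2)-H(S_2|S_1)\ge B_1'-(H_{12}-H_1).
\]
Finally, $\mathbf X_2$ is decoded without interference at rate $B_2$. Up to
$o(1)$, the total rate is $H_{12}+R_1+R_2$. By (\ref{eq:bal2}), this number
equals each of
\[
A_1+A_2-(H_1+H_2-H_{12}),\qquad A_1+B_2+H_{12}-H_1,\qquad B_1'+B_2+H_1 .
\]
By (\ref{eq:flat2}), their weighted mean is $R_0+(1-\eta)\hat f(\bt^*)$. The
same scheme with the fixed schedule $\bt^*$ achieves $R_0$.

\emph{Positivity.}
The vector $\bt^*$ is a mixture of the point mass on state 3 and a
nondegenerate law on states 2 and 4. The first has $f=0$, and the second has
$f=w_3H(S_2)>0$.
\end{IEEEproof}

\section{Conclusion}
Under the product condition and per-state power constraints, we determined the
high-SNR capacity with data-dependent scheduling up to $o(1/\log\mathrm{SNR})$.
In this regime, successive relaying remains exactly optimal only for four equal
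links. For $C_{01}C_{02}>C_{13}C_{23}$ and $C_{13}\ne C_{23}$, we determined
the constant gain over fixed schedules. We have not treated the other channels
that violate the product condition, nor power constraints that allow energy to
be moved between states.

\end{document}
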